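\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\g}{\mathfrak g}
\newcommand{\p}{\mathfrak p}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\G}{\mathsf G}
\newcommand{\K}{\mathsf K}
\newcommand{\N}{\mathsf N}
\newcommand{\Q}{\mathsf Q}
\newcommand{\W}{\mathsf W}
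\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matrix nearness problems via data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Invariant matrix nearness problems reduce to problems on eigenvalues or singular values when the divergence is isotropic. We show that in the standard statistical and physical models, isotropy follows from the data processing inequality alone: any two members of the model can be sent to their canonical forms by one and the same channel. We prove this for every invariant exponential family on the isotropy representation of a symmetric space, for the Gibbs states of finite-dimensional representations of the associated Lie algebra, and for all fermionic and bosonic Gaussian states. In the bosonic case the group is noncompact and the canonical form is Williamson's. The classical case rests on a bivariate Slepian inequality valid for all invariant random matrices. The quantum cases rest on an explicit observable obtained from triangular factorizations. As a consequence, total variation, trace distance, hypothesis testing divergences, and all monotone R\'enyi and $f$-divergences are isotropic on these models. We deduce an Eckart--Young theorem for Gaussian states, with a single minimizer for all such divergences, and perturbation bounds for symplectic eigenvalues and entropy that do not depend on the energy.
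\end{abstract}

\maketitle

\section{Introduction}

Suppose that a group $\K$ acts on a set $\Omega$ of matrices and brings each $A\in\Omega$ to a canonical form $A_+$, such as the diagonal matrix of its ordered eigenvalues or singular values. For a $\K$-invariant set $\cS\subseteq\Omega$, consider
\begin{equation}\label{eq:near}
\min_{X\in\cS}D(A,X)\quad\text{or}\quad\min_{X\in\cS}D(X,A).
\end{equation}
Wang \cite{Wang} calls a $\K$-invariant divergence \emph{isotropic} if
\begin{equation}\label{eq:iso}
D(A_+,B_+)\le D(A,B)\qquad\text{for all }A,B\in\Omega,
\end{equation}
and shows that \eqref{eq:near} then becomes a problem on canonical forms. He establishes \eqref{eq:iso} for invariant Bregman and Jensen divergences, certain diastases, and several quantum divergences, in each case by working with a formula for $D$.

Often $A$ is the parameter of a probability law or quantum state $P_A$, and $D(A,B)$ is meant to express how well $P_A$ can be told apart from $P_B$. The most direct measures of this kind have no usable formula. Examples are the total variation between two Bingham laws and the trace distance between two mixed Gaussian states. We will show that they are nevertheless isotropic.

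The Frobenius norm indicates what to aim for. Let $P_A$ be the law of $A+Z$, where $Z$ is a standard normal matrix. The testing problem $(P_A,P_B)$ is determined by $\lVert A-B\rVert_{\mathsf F}$. So the inequality $\lVert A_+-B_+\rVert_{\mathsf F}\le\lVert A-B\rVert_{\mathsf F}$ behind the Eckart--Young theorem says that a single Markov kernel sends $P_A$ to $P_{A_+}$ and $P_B$ to $P_{B_+}$. In this form the statement mentions no divergence, and it holds far beyond normal noise.

\subsection{Reduction by a channel}

\begin{theorem}[Alignment by a channel, informally]\label{thm:main}
Let $\{P_A\}$ be one of the following families.
\begin{enumerate}[\normalfont(i)]
\item The exponential family $dP_A\propto e^{\ip AX}\,d\mu(X)$ of any $\K$-invariant measure $\mu$ on the isotropy representation $\p$ of a symmetric space.
\item The Gibbs states $P_A\propto e^{\pi(A)}$, $A\in\p$, of a finite-dimensional representation $\pi$ of the associated Lie algebra. This includes the fermionic Gaussian states.
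\item The bosonic Gaussian states, acted on by all Gaussian unitaries.
\end{enumerate}
Then for any $A$ and $B$ there is a channel $\Phi$ with
\[
\Phi(P_A)=P_{A_+}\quad\text{and}\quad\Phi(P_B)=P_{B_+}.
\]
Hence every divergence that obeys data processing satisfies \eqref{eq:iso} on the family.
\end{theorem}

The precise statements are Theorems~\ref{thm:classical}, \ref{thm:gibbs}, and \ref{thm:boson}. For a generic pair of Gaussian states of either kind, the channel only needs to apply a Gaussian unitary, count particles, and prepare a number state chosen at random from the counts. The theorem fails for three parameters in place of two.

\subsection{Isotropic families}

Table~\ref{tab:models} lists some families that are covered. Particular choices of divergence recover the isotropy of the Frobenius, logdet, and $S$-divergences in \cite{Wang}. On density matrices they also recover that of the von Neumann, Jensen--Shannon, Bures--Wasserstein, Hellinger, and $q$-divergences.

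\begin{table}[htb]
\centering\small
\begin{tabular}{l|l|l|c}
family & group & decomposition & Theorem\\\hline
normal shifts on any $\p$ & $\K$ & isotropy & \ref{thm:classical}\\
centered normal, Student, Wishart, Bingham & $\mathrm O(n)$ & eigenvalue & \ref{thm:classical}\\
matrix Fisher on a Stiefel manifold & $\mathrm O(m)\times\mathrm O(n)$ & singular value & \ref{thm:classical}\\
tilted circular orthogonal ensemble & $\mathrm U(n)$ & Autonne--Takagi & \ref{thm:classical}\\
$\mathrm U(n)$-invariant spin system in a uniform field & $\mathrm U(n)$ & eigenvalue & \ref{thm:gibbs}\\
fermionic Gaussian states & $\mathrm O(2n)$ & Youla & \ref{thm:gibbs}\\
bosonic Gaussian states & $\mathrm{Sp}(2n,\R)\ltimes\R^{2n}$ & Williamson & \ref{thm:boson}
\end{tabular}
\medskip
\caption{Some isotropic families.}\label{tab:models}
\end{table}

Part (i) follows from an inequality of independent interest. For every $\K$-invariant random matrix $X$,
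\begin{equation}\label{eq:slepian}
\Pr\bigl(\ip AX>s,\ \ip BX>t\bigr)\le\Pr\bigl(\ip{A_+}X>s,\ \ip{B_+}X>t\bigr).
\end{equation}
For standard normal $X$ this combines Slepian's inequality \cite{Slepian} with von Neumann's trace inequality. The closest earlier work is that of Schechtman, Schlumprecht, and Zinn \cite{SSZ} on the correlation of two centered ellipsoids, which concerns $X=xx^\tp$. Our critical point argument is modeled on theirs.

On the quantum side, the extrema of particular divergences between orbits of the \emph{full} unitary group have been computed in \cite{MMPZ,ZF,LPW,NNL}. That setting is the defining representation of $\mathfrak{gl}_n(\C)$, where part (ii) is a short step from an argument of Hersch and Zwahlen \cite{HZ}. Our concern is with the other cases. There the group is a small subgroup of the unitary group, and the eigenvalues of $P_{A_+}$ and $P_{B_+}$ need not be similarly ordered. Sorting the two spectra then gives a bound that is in general not attained. For bosonic Gaussian states there is a formula for the fidelity \cite{BBP}, while the trace distance has been approached through estimates \cite{BMMTL,Holevo}.

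\subsection{Nearness problems}

In Section~\ref{sec:solve} we find the nearest Gaussian state with at most $r$ mixed modes, and more generally with prescribed bounds on its normal mode parameters. One state is optimal for every divergence that obeys data processing, in both orders of the arguments. We also obtain a Hoffman--Wielandt inequality for symplectic eigenvalues in terms of the fidelity.

\subsection*{Notations and conventions}
A \emph{state} is a probability measure on a standard Borel space or a density operator on a separable Hilbert space. For a self-adjoint operator $T$, we write $[T\ge t]$ for its spectral subspace belonging to $[t,\infty)$, and similarly for other inequalities. An \emph{upper set} of $\R$ is a set that contains, with each point, all larger ones.

\section{Lie-theoretic and statistical background}

Let $\g=\fk\oplus\p$ be a real reductive Lie algebra with Cartan involution $\theta$, and let $\fa\subseteq\p$ be a maximal abelian subspace. Let $\K$ be a compact group with Lie algebra $\fk$, acting orthogonally on $\p$ by the adjoint action. We take $\K$ to be connected or one of the groups $\mathrm O(n)$, $\mathrm O(m)\times\mathrm O(n)$, $\mathrm O(2n)$ of \cite{Wang}. The seven matrix spaces considered there come from
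\[
\g=\mathfrak{gl}_n(\R),\ \mathfrak{gl}_n(\C),\ \mathfrak o(m,n),\ \mathfrak u(m,n),\ \mathfrak{sp}(2n,\R),\ \mathfrak o(2n,\C),\ \mathfrak o^*(4n).
\]

Let $\G$ be the simply connected group with Lie algebra $\g$. Its connected subgroup $\widetilde\K$ with Lie algebra $\fk$ is fixed pointwise by $\theta$ and acts on $\p$ as the identity component of $\K$. A closed chamber $\fc\subseteq\fa$ of the restricted root system determines the subgroup $\N$ generated by the root spaces of the roots that are nonnegative on $\fc$. Put $\Q=Z_{\widetilde\K}(\fa)\exp(\fa)\N$. We use the following standard facts \cite[Chapters V--VII and IX]{Helgason}.

\begin{enumerate}[\normalfont(L1)]
\item The normalizer of $\fa$ in $\K$ acts on $\fa$ as a finite reflection group $\W$, with a closed chamber $\fa_+$. The orbit of $A\in\p$ meets $\fa$ in one $\W$-orbit, and so meets $\fa_+$ in one point $A_+$.
\item For $Y$ in a dense open subset of $\fa$, the \emph{regular} elements, we have $[\fk,Y]=\fa^\perp$.
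\item Every $\widetilde\K$-orbit in $\p$ meets $\fc$. Multiplication $\widetilde\K\times\exp(\fa)\times\N\to\G$ is a diffeomorphism (Iwasawa decomposition), and $\theta(\N)\Q$ is open and dense in $\G$ (Bruhat decomposition).
\end{enumerate}
For the three disconnected groups, (L1) is the real eigenvalue, singular value, or Youla decomposition, with $\W$ the group of permutations or signed permutations.

A \emph{channel} is a Markov kernel, a completely positive trace-preserving map, a measurement, a state preparation, or a composition of these. We write $(P,Q)\succeq(P',Q')$ if some channel sends $P$ to $P'$ and $Q$ to $Q'$. This relation is transitive.

\begin{theorem}[Blackwell \cite{Blackwell}; see also \cite{Torgersen}]\label{thm:blackwell}
For probability measures, $(P,Q)\succeq(P',Q')$ if and only if
\[
\sup_E\bigl(P(E)-cQ(E)\bigr)\ge\sup_E\bigl(P'(E)-cQ'(E)\bigr)\qquad\text{for all }c>0.
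\]
\end{theorem}

If $P$ and $Q$ have densities $p$ and $q$ with respect to $\mu$, then
\begin{equation}\label{eq:layer}
\sup_E\bigl(P(E)-cQ(E)\bigr)=1-\int\min(p,cq)\,d\mu=1-\int_0^\infty\mu(p>t,\ cq>t)\,dt.
\end{equation}

\section{Reduction via channels}

In this section $\K$ may be any group acting on a set $\Omega$, with a chosen representative $A_+$ in each orbit. A \emph{family} assigns to each $A\in\Omega$ a state $P_A$ of a fixed system, in such a way that for each $U\in\K$ one channel sends every $P_A$ to $P_{U\cdot A}$.

\begin{definition}
A family is \emph{isotropic} if $(P_A,P_B)\succeq(P_{A_+},P_{B_+})$ for all $A,B\in\Omega$. A \emph{monotone divergence} is an extended real-valued function $\DD$ on pairs of states such that $\DD(P,Q)\ge\DD(P',Q')$ whenever $(P,Q)\succeq(P',Q')$.
\end{definition}

No smoothness or convexity is required of $\DD$. The last assertion below is the reduction of \cite[Theorem~3.3 and Corollary~3.4]{Wang} in this setting.

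\begin{proposition}\label{prop:reduce}
A family is isotropic if and only if $D(A,B)=\DD(P_A,P_B)$ satisfies \eqref{eq:iso} for every monotone divergence $\DD$. In that case, for $A=U\cdot A_+$ and every invariant set $\cS$,
\[
\inf_{X\in\cS}D(A,X)=\inf_{X\in\cS}D(A_+,X_+),
\]
and if $X_+$ attains the right side, then $U\cdot X_+$ attains the left. The same holds with the arguments of $D$ reversed.
\end{proposition}

\begin{proof}
Isotropy of the family gives \eqref{eq:iso} by definition. Conversely, fix $A,B$, and let $\DD(P,Q)$ be $1$ if $(P,Q)\succeq(P_{A_+},P_{B_+})$ and $0$ otherwise. This function is monotone, and \eqref{eq:iso} forces $\DD(P_A,P_B)=1$.

Since $U$ and $U^{-1}$ are both implemented by channels, $D$ is invariant. Thus $D(A,X)\ge D(A_+,X_+)=D(A,U\cdot X_+)$, and $U\cdot X_+\in\cS$ whenever $X\in\cS$. Reversing the arguments of $\DD$ preserves monotonicity.
\end{proof}

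Pairs cannot be replaced by triples. Take the normal laws $P_a=\mathcal N(a,1)$, with $a_+=|a|$. A channel sending $(P_{-1},P_0,P_1)$ to $(P_1,P_0,P_1)$ would send $\frac12(P_{-1}+P_1)$ to $P_1$ and fix $P_0$. But this mixture is strictly closer to $P_0$ in total variation than $P_1$ is.

\section{Isotropic families}

\subsection{Invariant exponential families}

We begin with parameters that already lie in $\fa$. The proof is the two-point argument familiar from arrangement increasing functions \cite{HPS,EP}.

\begin{lemma}\label{lem:weyl}
Let $\nu$ be a finite $\W$-invariant measure on $\fa$, and let $g,h:\R\to\R$ be bounded and nondecreasing. Then $F(a,b)=\int g(\ip ax)h(\ip bx)\,d\nu(x)$ satisfies $F(a,b)\le F(a_+,b_+)$ for all $a,b\in\fa$.
\end{lemma}

\begin{proof}
By invariance we may assume $a\in\fa_+$. If $b\notin\fa_+$, some wall of $\fa_+$ has an inward normal $\alpha$ with $\ip\alpha b<0\le\ip\alpha a$. Let $s\in\W$ be the reflection in this wall. Then
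\[
2\bigl(F(a,sb)-F(a,b)\bigr)=\int\bigl[g(\ip ax)-g(\ip a{sx})\bigr]\bigl[h(\ip b{sx})-h(\ip bx)\bigr]\,d\nu(x)\ge0,
\]
because each bracket is zero or has the sign of $\ip\alpha x$. Replacing $b$ by $sb$ strictly increases its inner product with a fixed interior point of $\fa_+$. Hence finitely many such steps lead to $b_+$.
\end{proof}

Write $X_\fa$ for the orthogonal projection of $X$ onto $\fa$. The next lemma says that an invariant random matrix has conditional mean $X_\fa$ given $X_\fa$.

\begin{lemma}\label{lem:mean}
Let $\mu$ be a finite, compactly supported, $\K$-invariant measure on $\p$. If $Z\in\fa^\perp$, then $\int\varphi(X_\fa)\ip ZX\,d\mu(X)=0$ for every continuous $\varphi$.
\end{lemma}

\begin{proof}
The function $Y\mapsto\int e^{\mathrm i\ip YX}d\mu$ is smooth and $\K$-invariant. By (L2), its derivative in the direction $Z$ vanishes at every regular $Y\in\fa$, and by continuity at every $Y\in\fa$. So the image of the signed measure $\ip ZX\,d\mu$ under $X\mapsto X_\fa$ has zero Fourier transform, and therefore vanishes.
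\end{proof}

Put $B_-=-(-B)_+$. This is the element of the orbit of $B$ lying in the opposite chamber.

\begin{theorem}[Slepian inequality for invariant measures]\label{thm:slepian}
Let $\mu$ be a $\K$-invariant Borel measure on $\p$ that is finite on bounded sets. For upper sets $I,J\subseteq\R$, let
\[
\Gamma(A,B)=\mu\{X:\ip AX\in I,\ \ip BX\in J\}.
\]
Then $\Gamma(A_+,B_-)\le\Gamma(A,B)\le\Gamma(A_+,B_+)$ for all $A,B\in\p$.
\end{theorem}

\begin{proof}
By restricting $\mu$ to balls about the origin and using monotone convergence, we may assume that it has compact support. The indicator of an upper set is a bounded pointwise limit of bounded smooth functions with strictly positive derivative. For two such functions $g,h$, put
\[
F(A,B)=\int g(\ip AX)\,h(\ip BX)\,d\mu(X).
\]
For the upper bound it suffices to show that $F(A,B)\le F(A_+,B_+)$. We may add to $\mu$ a small multiple of Lebesgue measure on the unit ball and later let the multiple tend to zero. So assume that $\mu$ is not carried by a hyperplane. By continuity, assume also that $A_+$ is regular.

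The function $F$ attains its maximum on $(\K\cdot A)\times(\K\cdot B)$. Since $F$ is invariant under the diagonal action, some maximizer has the form $(A_+,B')$. Write $B'=Y+Z$ with $Y\in\fa$ and $Z\in\fa^\perp$. By (L2), $Z$ is tangent to the orbit $\K\cdot A$ at $A_+$. The derivative of $F(\cdot,B')$ in this direction vanishes, that is,
\[
\int g'(\ip{A_+}X)\,h(\ip YX+\ip ZX)\,\ip ZX\,d\mu=0.
\]
By Lemma~\ref{lem:mean}, the integral with $h(\ip YX)$ in place of $h(\ip YX+\ip ZX)$ also vanishes. Subtracting gives
\[
\int g'(\ip{A_+}X)\bigl[h(\ip YX+\ip ZX)-h(\ip YX)\bigr]\ip ZX\,d\mu=0.
\]
The integrand is strictly positive wherever $\ip ZX\ne0$, and zero elsewhere. Hence $Z=0$ and $B'\in\fa$. The image of $\mu$ under $X\mapsto X_\fa$ is $\W$-invariant, so Lemma~\ref{lem:weyl} gives
\[
F(A,B)\le F(A_+,B')\le F(A_+,B_+).
\]

For the lower bound, apply the upper bound to $A$, $-B$ and the upper sets $I$, $-(\R\setminus J)$. Then subtract both sides from $\mu\{\ip AX\in I\}=\mu\{\ip{A_+}X\in I\}$.
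\end{proof}

\begin{theorem}[Isotropy of classical families]\label{thm:classical}
Let $\mu$ be as in Theorem~\ref{thm:slepian} and let $A,B\in\p$. Let $g,h:\R\to[0,\infty]$ be nondecreasing functions such that $dP_A=g(\ip AX)\,d\mu$ and $dQ_B=h(\ip BX)\,d\mu$ are probability measures. Then
\[
(P_{A_+},Q_{B_-})\succeq(P_A,Q_B)\succeq(P_{A_+},Q_{B_+}).
\]
In particular, the exponential family of $\mu$ is isotropic on its natural parameter set.
\end{theorem}

\begin{proof}
All the measures have mass one, by the invariance of $\mu$. The sets $\{g>t\}$ and $\{ch>t\}$ are upper sets. Apply Theorem~\ref{thm:slepian} under the last integral in \eqref{eq:layer}, and then Theorem~\ref{thm:blackwell}. For the exponential family, take $g$ and $h$ to be the appropriate multiples of $\exp$.
\end{proof}

For example, let $\mu$ be the image of Lebesgue measure under $x\mapsto-xx^\tp$. Since $x$ is recovered up to a random sign, the theorem covers all centered elliptical laws with nonincreasing density generator. Orbit measures give the Bingham and matrix Fisher laws.

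\subsection{Gibbs states}

Blackwell's criterion does not extend to quantum states, so we must exhibit one measurement that serves for all thresholds $c$ at once. The following lemma isolates what is needed. Its dimension count is that of Hersch and Zwahlen \cite{HZ}.

\begin{lemma}\label{lem:measure}
Let $\rho,\sigma$ be density operators and let $M$ be self-adjoint. Let $p,q$ be strictly positive probability vectors on a countable set, and put $\ell_m=\log(p_m/q_m)$. Suppose that each of the families $(x_m)$ and $(y_m)$ is linearly independent and that
\[
x_m\in[\rho\ge p_m]\cap[M\ge\ell_m],\qquad y_m\in[\sigma\ge q_m]\cap[M\le\ell_m].
\]
Then the spectral measurement of $M$, followed by a Markov kernel, sends $(\rho,\sigma)$ to $(p,q)$.
\end{lemma}

\begin{proof}
Fix $c>0$. Let $E$ be the projection onto $[M>\log c]$ and let $S=\{m:\ell_m>\log c\}$. For a finite set $S'\subseteq S$, let $\Pi\le E$ be the projection onto $\spn\{x_m:m\in S'\}$. The trace of a product of two projections is at least the dimension of the intersection of their ranges. Therefore
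\[
\tr(E\rho)\ge\tr(\Pi\rho)=\int_0^\infty\tr\bigl(\Pi\,\mathbf 1_{\rho>t}\bigr)\,dt
\ge\int_0^\infty\#\{m\in S':p_m>t\}\,dt=\sum_{m\in S'}p_m.
\]
Thus $\tr(E\rho)\ge p(S)$. The same argument with the $y_m$, $m\notin S$, gives $\tr((I-E)\sigma)\ge1-q(S)$. Consequently
\[
\tr(E\rho)-c\tr(E\sigma)\ge p(S)-cq(S)=\sup_T\bigl(p(T)-cq(T)\bigr).
\]
Now apply Theorem~\ref{thm:blackwell} to the laws of $M$ in the two states.
\end{proof}

A \emph{Gibbs model} consists of a representation $\pi$ of $\g$ on a finite-dimensional Hilbert space $\cH$, Hermitian on $\p$ and skew-Hermitian on $\fk$, and a positive definite operator $\omega$ commuting with $\pi(\g)$. We require that for each $U\in\K$ some unitary $V$ commutes with $\omega$ and satisfies $V\pi(A)V^*=\pi(U\cdot A)$ for all $A\in\p$. This is automatic if $\K$ is connected. The Gibbs states are
\[
\rho_A=\frac{\omega e^{\pi(A)}}{z(A)},\qquad z(A)=\tr\bigl(\omega e^{\pi(A)}\bigr).
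\]
The factor $\omega$ allows for an arbitrary invariant interaction.

\begin{theorem}[Isotropy of Gibbs states]\label{thm:gibbs}
For all $A,B\in\p$ there is $C\in\p$ such that, in every Gibbs model, measuring $\pi(C)$ and preparing a state according to the outcome sends $(\rho_A,\rho_B)$ to $(\rho_{A_+},\rho_{B_+})$.
\end{theorem}

\begin{proof}
The representation integrates to $\G$, and $\widetilde\K$ acts unitarily. By (L3), after conjugating both parameters we may assume that $A\in\fc$ and $B=k\cdot B'$, with $B'\in\fc$ and $k\in\widetilde\K$. Choose an orthonormal basis $(\xi_m)$ of $\cH$ such that
\[
\omega\xi_m=\omega_m\xi_m,\qquad\pi(Y)\xi_m=\ip{\lambda_m}Y\xi_m\quad\text{for }Y\in\fa,
\]
where $\lambda_m\in\fa$. Let $p_m$ and $q_m$ be the eigenvalues of $\rho_A$ and $\rho_{B'}$ on $\xi_m$. Then
\[
\ell_m=\ip{\lambda_m}{A-B'}+\kappa,\qquad\kappa=\log\bigl(z(B)/z(A)\bigr).
\]
A root vector for the root $\alpha$ shifts weights by $\alpha$ and commutes with $\omega$. The group $Z_{\widetilde\K}(\fa)\exp(\fa)$ preserves the joint eigenspaces of $\pi(\fa)$ and $\omega$. Since $A,B'\in\fc$, it follows that
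\begin{equation}\label{eq:raise}
\pi(\Q)\xi_m\subseteq[\rho_A\ge p_m]\cap[\rho_{B'}\ge q_m].
\end{equation}

Suppose first that $k=\theta(g)b$ with $g\in\N$ and $b\in\Q$. Define two bases of $\cH$ by
\[
x_m=\pi(g)\xi_m,\qquad y_m=\pi(\theta(g))\xi_m=\pi(k)\pi(b^{-1})\xi_m.
\]
By \eqref{eq:raise}, $x_m\in[\rho_A\ge p_m]$ and $y_m\in[\rho_B\ge q_m]$.

Now take the Iwasawa decomposition $g=k'an'$ relative to a chamber that contains $A-B'$. Then $\theta(g)=k'a^{-1}\theta(n')$. The roots occurring in $n'$ are nonnegative on $A-B'$, and those occurring in $\theta(n')$ are nonpositive. So for $C=k'\cdot(A-B')$ and $M=\pi(C)+\kappa I$,
\[
x_m\in[M\ge\ell_m],\qquad y_m\in[M\le\ell_m].
\]
By Lemma~\ref{lem:measure}, measuring $\pi(C)$ and applying a stochastic matrix sends $(\rho_A,\rho_B)$ to $(p,q)$. The element $C$ does not depend on the model.

Next let $k$ be arbitrary. The dense set $\theta(\N)\Q$ is invariant under right multiplication by $\exp(\fa)\N$, so by (L3) it meets $\widetilde\K$ in a dense subset. Choose $k_j\to k$ in this subset. The corresponding $C_j$ lie in one compact orbit, and we may assume $C_j\to C$. In any model the $\pi(C_j)$ have the same spectrum, so their spectral projections converge to those of $\pi(C)$. A subsequence of the stochastic matrices also converges. Hence the conclusion of the last paragraph holds for $k$.

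Finally, the measure $\nu=\sum_m\omega_m\delta_{\lambda_m}$ on $\fa$ is $\W$-invariant, because its Laplace transform is the restriction of $z$ to $\fa$. Lemma~\ref{lem:weyl}, \eqref{eq:layer}, and Theorem~\ref{thm:blackwell} give a stochastic matrix sending $(p,q)$ to the diagonals of $(\rho_{A_+},\rho_{B_+})$. Preparing $\xi_m$ on outcome $m$ completes the channel.
\end{proof}

To reach states that are not faithful, we use the following limit.

\begin{lemma}\label{lem:limit}
Suppose that measurements with a common countable outcome set send $(\rho_j,\sigma_j)$ to $(p^j,q^j)$. If $(\rho_j,\sigma_j)\to(\rho,\sigma)$ in trace norm and $(p^j,q^j)$ converges pointwise to a pair $(p,q)$ of probability vectors, then some measurement sends $(\rho,\sigma)$ to $(p,q)$.
\end{lemma}

\begin{proof}
Along a diagonal subsequence, each effect $E_m^j$ converges in the weak$^*$ topology to some $E_m\ge0$. Then $\sum_mE_m\le I$, $\tr(E_m\rho)=p_m$, and $\tr(E_m\sigma)=q_m$. The remainder $I-\sum_mE_m$ has expectation zero in both states and can be added to any one effect.
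\end{proof}

\subsection{Fermionic Gaussian states}

For $n$ fermionic or bosonic modes with annihilation operators $a_1,\dots,a_n$, let $\tau_u$ be the state proportional to $\prod_iu_i^{a_i^\dagger a_i}$, with $0^0=1$. The Gaussian states are the states
\begin{equation}\label{eq:normal}
\rho=V\tau_uV^*,\qquad1\ge u_1\ge\dots\ge u_n\ge0,
\end{equation}
where $V$ is a Gaussian unitary and, for bosons, $u_1<1$. The vector $u=u(\rho)$ is unique, and we put $\rho_+=\tau_u$. Mode $i$ is \emph{mixed} if $u_i>0$.

For fermions, the Gaussian unitaries implement the action of $\mathrm O(2n)$ on the Majorana operators $\gamma_1,\dots,\gamma_{2n}$, and \eqref{eq:normal} is the Youla decomposition of the covariance matrix.

\begin{corollary}\label{cor:fermion}
The fermionic Gaussian states form an isotropic family.
\end{corollary}

\begin{proof}
Those with $u_n>0$ are the Gibbs states of the spin representation of $\mathfrak o(2n,\C)$, where $\omega=I$ and $\pi(A)=\frac{\mathrm i}4\sum_{j,k}A_{jk}\gamma_j\gamma_k$ for real skew-symmetric $A$. Apply Theorem~\ref{thm:gibbs}, and then Lemma~\ref{lem:limit} for the remaining states.
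\end{proof}

Here $\pi(C)$ is a quadratic Hamiltonian, so it can be measured by a Gaussian unitary followed by particle counting.

\subsection{Bosonic Gaussian states}

For bosons, \eqref{eq:normal} is Williamson's decomposition, and the symplectic eigenvalues are $(1+u_i)/(1-u_i)$. The group is noncompact and the Hilbert space is infinite-dimensional, so Theorem~\ref{thm:gibbs} does not apply. We carry out its two factorizations directly on the mode operators.

Let $\cL$ be the complex span of $I$, the $a_i$, and the $a_i^\dagger$. It acts on the space of Schwartz vectors, which is preserved by Gaussian unitaries. Commutators in $\cL$ are scalars. A \emph{mode system} is a tuple $e_1,\dots,e_n\in\cL$ that satisfies the canonical commutation relations. The mode systems are exactly the conjugates of $(a_i)$ by Gaussian unitaries, displacements included \cite{Serafini}. Each has a vacuum vector $\psi_e$ and a number basis, and $I,e_i,e_i^\dagger$ form a basis of $\cL$.

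If $x$ is a nonzero combination of the annihilators of one mode system, then $[x,x^\dagger]>0$. If $x$ is a combination of $I$ and the creators of any mode system, then $[x,x^\dagger]\le0$. It follows that
\begin{equation}\label{eq:invertible}
\text{the matrix }\bigl([a_i,e_j^\dagger]\bigr)_{i,j}\text{ is invertible for any two mode systems }a,e.
\end{equation}

\begin{theorem}[Isotropy of bosonic Gaussian states]\label{thm:boson}
For any two $n$-mode bosonic Gaussian states $\rho,\sigma$, there is a measurement whose outcome distributions are the photon number distributions of $\rho_+$ and $\sigma_+$. In particular, $(\rho,\sigma)\succeq(\rho_+,\sigma_+)$. For a dense set of pairs, the measurement is a Gaussian unitary followed by photon counting and a Markov kernel.
\end{theorem}

\begin{proof}
Write $\rho\propto\prod_iu_i^{a_i^\dagger a_i}$ and $\sigma\propto\prod_iv_i^{b_i^\dagger b_i}$ for mode systems $a,b$ and nonincreasing $u,v$. The target distributions, on $m\in\mathbb Z_{\ge0}^n$, are
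\[
p_m=\prod_i(1-u_i)u_i^{m_i},\qquad q_m=\prod_i(1-v_i)v_i^{m_i}.
\]
In the first three steps we assume that
\begin{equation}\label{eq:generic}
u_n,v_n>0\quad\text{and all trailing principal minors of }\bigl([a_i,b_j^\dagger]\bigr)_{i,j}\text{ are nonzero.}
\end{equation}
Put $\eta_i=\log(u_i/v_i)$, so that $\ell_m=\ip\eta m+\ell_0$.

\emph{Step 1: the vectors.} By \eqref{eq:generic}, biorthogonalization from $i=n$ downward gives bases $(d_i)$ of $\spn\{a_j\}$ and $(c_i)$ of $\spn\{b_j\}$ with
\[
\spn\{d_j:j\ge i\}=\spn\{a_j:j\ge i\},\quad\spn\{c_j:j\ge i\}=\spn\{b_j:j\ge i\},\quad[d_i,c_j^\dagger]=\delta_{ij}.
\]
Taking adjoints gives $[c_i,d_j^\dagger]=\delta_{ij}$. Define
\[
x_m=\prod_i(c_i^\dagger)^{m_i}\psi_a,\qquad y_m=\prod_i(d_i^\dagger)^{m_i}\psi_b.
\]
Since $d_i\psi_a=0$, we have $c_i^\dagger d_ix_m=m_ix_m$ and $\prod_id_i^{m_i}x_m=(\prod_im_i!)\psi_a\ne0$. So the $x_m$ are linearly independent.

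When $c_i^\dagger$ is expanded in the mode system $a$, the coefficient of $a_j^\dagger$ is $[a_j,c_i^\dagger]$, which vanishes for $j>i$. Thus $c_i^\dagger$ is a combination of $I$, the $a_j$, and the $a_j^\dagger$ with $j\le i$. Applied to an eigenvector of $\rho$, these operators multiply its eigenvalue by $1$, $1/u_j$, and $u_j$ respectively. Each of these factors is at least $u_i$. Hence $x_m\in[\rho\ge p_m]$. By symmetry, the $y_m$ are linearly independent and $y_m\in[\sigma\ge q_m]$.

\emph{Step 2: the observable.} Set
\[
(r_i,s_i)=\begin{cases}(c_i^\dagger,d_i)&\text{if }\eta_i\ge0,\\(d_i,c_i^\dagger)&\text{if }\eta_i<0.\end{cases}
\]
The $r_i$ commute with each other, and $[s_i,r_j]=0$ for $j\ne i$. List the indices in order of nonincreasing $|\eta_i|$.

The Hermitian form $(x,y)\mapsto[x^\dagger,y]$ is positive definite on $\spn\{c_i^\dagger\}$ and negative definite on $\spn\{d_i\}$. So it is nondegenerate on the span of any subset of the $r_i$, with one positive sign for each $\eta_i\ge0$ and one negative sign for each $\eta_i<0$. The Gram--Schmidt process in the listed order therefore produces orthogonal $f_i$, where $[f_i^\dagger,f_i]$ is $1$ if $\eta_i\ge0$ and $-1$ otherwise. Put $e_i=f_i^\dagger$ in the first case and $e_i=f_i$ in the second. The $f_i$ commute, so $e$ is a mode system. Let
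\[
M_0=\sum_i\eta_ie_i^\dagger e_i,
\]
which is self-adjoint and diagonal in the number basis of $e$.

Assign to $I$, $e_i^\dagger$, $e_i$ the weights $0$, $\eta_i$, $-\eta_i$, by which they shift the eigenvalues of $M_0$. Let $\cL_{\ge t}$ be the span of those of weight at least $t$. Then $f_i$ has weight $|\eta_i|$ and $f_i^\dagger$ has weight $-|\eta_i|$. Since $r_i$ is a combination of $f_i$ and earlier $f_j$, we have $r_i\in\cL_{\ge|\eta_i|}$. Since $s_i$ commutes with all earlier $f_j$, it involves none of their adjoints, and so $s_i\in\cL_{\ge-|\eta_i|}$. For either sign of $\eta_i$, this says that
\begin{equation}\label{eq:weights}
c_i^\dagger\in\cL_{\ge\eta_i},\qquad d_i\in\cL_{\ge-\eta_i}.
\end{equation}

\emph{Step 3: the spectral supports.} We claim that $\psi_a\in[M_0\ge0]$. Write $d_i=\sum_j(\alpha_{ij}e_j+\beta_{ij}e_j^\dagger)+\gamma_iI$. By \eqref{eq:weights},
\[
\alpha_{ij}\ne0\Rightarrow\eta_j\le\eta_i,\qquad\beta_{ij}\ne0\Rightarrow\eta_i+\eta_j\ge0,\qquad\gamma_i\ne0\Rightarrow\eta_i\ge0.
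\]
The matrix $\alpha$ is invertible by \eqref{eq:invertible}, and $\alpha^{-1}$ has the same block triangular pattern. With $Z=-\alpha^{-1}\beta$ and $\zeta=-\alpha^{-1}\gamma$, the equations $d_i\psi_a=0$ become
\[
e_i\psi_a=\Bigl(\sum_jZ_{ij}e_j^\dagger+\zeta_i\Bigr)\psi_a,\qquad Z_{ij}\ne0\Rightarrow\eta_i+\eta_j\ge0,\quad\zeta_i\ne0\Rightarrow\eta_i\ge0.
\]
Let $\phi(m)$ be the coefficients of $\psi_a$ in the number basis of $e$, and let $\epsilon_i$ be the $i$th unit vector. If $\ip\eta m<0$, choose $i$ with $m_i\ge1$. The $i$th equation expresses $\phi(m)$ as a combination of the numbers $Z_{ij}\phi(m-\epsilon_i-\epsilon_j)$ and $\zeta_i\phi(m-\epsilon_i)$. Every index that occurs with a nonzero coefficient again has negative inner product with $\eta$. Induction on $\sum_im_i$ gives $\phi(m)=0$, which proves the claim.

The claim and \eqref{eq:weights} give $x_m\in[M_0\ge\ip\eta m]$. The adjoint of \eqref{eq:weights} is the same statement with $c$ and $d$ exchanged and $(\eta,M_0)$ replaced by $(-\eta,-M_0)$. So the same argument gives $y_m\in[M_0\le\ip\eta m]$. Lemma~\ref{lem:measure} now applies with $M=M_0+\ell_0I$. This observable is measured by counting photons in the modes $e$.

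\emph{Step 4: arbitrary pairs.} Replacing $b$ by $Wb$, with $W\in\mathrm U(n)$, multiplies the invertible matrix in \eqref{eq:generic} on the right by $W^*$. Each trailing minor is then a nonzero polynomial in the entries of $W^*$. The group $\mathrm U(n)$ is a connected real-analytic manifold and is Zariski dense in $\mathrm{GL}_n(\C)$, so these minors are all nonzero for a dense set of $W$. Let $W\to I$ in this set, and approximate $u$ and $v$ by positive nonincreasing vectors. The resulting pairs satisfy \eqref{eq:generic} and converge to $(\rho,\sigma)$ in trace norm. Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\section{Nearness problems under monotone divergences}\label{sec:solve}

By Proposition~\ref{prop:reduce}, every invariant nearness problem on these families is a problem on canonical forms. For instance, to approximate a matrix Fisher law in total variation by one whose parameter has rank at most $r$, one keeps the singular vectors and optimizes over $r$ numbers. For Gaussian states the canonical forms are product states, which allows explicit solutions.

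\subsection{Constraints on the normal modes}

Let $l,h\in[0,1]^n$ be nonincreasing vectors with $l_i\le h_i$, and for bosons assume $l_1<1$. Let $\cS_{l,h}$ be the set of Gaussian states $\sigma$ with $l_i\le u_i(\sigma)\le h_i$ for all $i$. For $l=0$ and $h=(1,\dots,1,0,\dots,0)$ with $r$ ones, this is the set $\cS_r$ of states with at most $r$ mixed modes.

\begin{proposition}[Eckart--Young theorem for Gaussian states]\label{prop:EY}
Let $\rho=V\tau_uV^*$ be a bosonic or fermionic Gaussian state. Put
\[
w_i=\min\{h_i,\max\{u_i,l_i\}\},\qquad\sigma_*=V\tau_wV^*.
\]
Then $(\rho,\sigma)\succeq(\rho,\sigma_*)$ for every $\sigma\in\cS_{l,h}$. Hence $\sigma_*$ minimizes both $\DD(\rho,\sigma)$ and $\DD(\sigma,\rho)$ over $\cS_{l,h}$, for every monotone divergence $\DD$. In particular,
\[
\min_{\sigma\in\cS_r}\tfrac12\lVert\rho-\sigma\rVert_1=
\begin{cases}1-\prod_{i>r}(1-u_i)&\text{for bosons},\\[2pt]1-\prod_{i>r}(1+u_i)^{-1}&\text{for fermions}.\end{cases}
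\]
\end{proposition}

\begin{proof}
The vector $w$ is nonincreasing, so $\sigma_*\in\cS_{l,h}$. Let $\sigma\in\cS_{l,h}$ and $v=u(\sigma)$. By Corollary~\ref{cor:fermion} or Theorem~\ref{thm:boson}, $(\rho,\sigma)\succeq(\tau_u,\tau_v)$.

Let $t_s(m)\propto s^m$ be the number distribution of one mode. It increases stochastically with $s$. Each $w_i$ lies between $u_i$ and $v_i$. For $c>0$, the set $E=\{m:t_{u_i}(m)>ct_{w_i}(m)\}$ is closed upward if $w_i\le u_i$ and closed downward if $w_i\ge u_i$. In both cases $t_{v_i}(E)\le t_{w_i}(E)$. Theorem~\ref{thm:blackwell} therefore gives $(t_{u_i},t_{v_i})\succeq(t_{u_i},t_{w_i})$. The product of these channels sends $(\tau_u,\tau_v)$ to $(\tau_u,\tau_w)$, and conjugation by $V$ gives $(\rho,\sigma_*)$.

For $\cS_r$, the trace distance between $\tau_u$ and $\tau_w$ is $1-\prod_{i>r}t_{u_i}(0)$.
\end{proof}

\subsection{Fidelity and perturbation bounds}

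Let $F(\rho,\sigma)=\lVert\sqrt\rho\sqrt\sigma\rVert_1$, and let $S$ be the von Neumann entropy. A pure-state version of the fermionic formula below appears in \cite{FC}. Perturbation bounds for symplectic eigenvalues in terms of covariance matrices are given in \cite{BJ,ISW}; they involve norms or condition numbers of those matrices.

\begin{proposition}\label{prop:fidelity}
Let $\rho,\sigma$ be Gaussian states with parameters $u,v$. As $V$ ranges over the Gaussian unitaries,
\[
\max_VF(\rho,V\sigma V^*)=
\begin{cases}\prod_i\operatorname{sech}\bigl(\artanh\sqrt{u_i}-\artanh\sqrt{v_i}\bigr)&\text{for bosons},\\[2pt]
\prod_i\cos\bigl(\arctan\sqrt{u_i}-\arctan\sqrt{v_i}\bigr)&\text{for fermions}.\end{cases}
\]
Moreover, for bosons of arbitrary energy,
\[
|S(\rho)-S(\sigma)|\le2n\operatorname{arcosh}\bigl(F(\rho,\sigma)^{-1/n}\bigr).
\]
\end{proposition}

\begin{proof}
Since $-F$ is monotone, the maximum is $F(\tau_u,\tau_v)=\prod_i\sum_m\sqrt{t_{u_i}(m)t_{v_i}(m)}$. Summing over $m$ gives the two formulas.

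A bosonic mode with parameter $\tanh^2x$ has entropy $\cosh^2x\log\cosh^2x-\sinh^2x\log\sinh^2x$. Its derivative in $x$ is $2\sinh(2x)\operatorname{arsinh}(1/\sinh2x)$, which lies in $[0,2]$. Let $\Delta$ be the mean of the numbers $|\artanh\sqrt{u_i}-\artanh\sqrt{v_i}|$. Then $|S(\rho)-S(\sigma)|\le2n\Delta$. By the first part and the convexity of $\log\cosh$, we have $n\log\cosh\Delta\le-\log F(\rho,\sigma)$.
\end{proof}

For bosons, the reduced form of $-\log F$ in the variables $\sqrt{u_i},\sqrt{v_i}$ coincides with the reduced diastasis of \cite{Wang}. Consider the problem of finding the Gaussian state of greatest fidelity with $\rho$, subject to at most $k$ mixed modes and $\sum_iv_i/(1-v_i)\le N$. It reduces to the vector problem solved for pure squeezed states in \cite[Section~5.6]{Wang}, so that solution applies to this mixed-state problem as well.

\section{Conclusion}

On invariant exponential families, Gibbs states of Lie algebra representations, and Gaussian states, passing a pair to its canonical forms can be carried out by a channel. Every invariant nearness problem on these families therefore reduces to eigenvalues, singular values, or symplectic eigenvalues, as long as the divergence obeys data processing. Although no such channel exists for triples in general, we do not know whether \eqref{eq:slepian} extends to three or more matrices for every invariant law.

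\end{document}
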